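\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cons}[thm]{Construction}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Power Cost of Analog Network Coding:\\ Linear Relays Can Require Superpolynomial SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Analog network coding attains the min-cut degrees of freedom at high signal-to-noise ratio (SNR). We ask how high the SNR must be. We construct multi-source multicast networks of $\ell$ identical AWGN links in which relays that decode and forward a parity achieve capacity, while linear relays deliver a vanishing rate at every SNR up to $\exp(\exp(c\sqrt{\log \ell}))$. This holds for all relay matrices, all block lengths, and arbitrary nonlinear encoders and decoders at the terminals. The exponent of the loss is optimal, up to a constant factor, for the depth and degree of these networks. We also give three-hop networks with $N$ sources and polynomially many links in which every fully linear code at the min-cut rate has condition number at least $\exp(cN^{1/4})$. Thus, the min-cut condition does not guarantee a power efficient analog scheme.
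\end{abstract}

\section{Introduction}

Rate and power are the two resources that a sensing network spends. For digital multicast, the min-cut accounts for both: each link is made reliable by a channel code, and a network code attains the min-cut, whatever the size of the network \cite{acly,ho}. Analog network coding \cite{katti} is simpler, since relays only forward linear combinations of the noisy values that they receive.

Feizi and M\'edard \cite{fm} combined analog network coding with compressive sensing, aiming at a power efficient joint source-channel-network code. Their scheme rests on a real-valued counterpart of the min-cut. Random real coefficients give each receiver a transfer matrix of full rank, and the distortion is bounded in terms of the smallest eigenvalue of this matrix and the noise at the receiver. These two quantities are left as parameters. Whether the approach is power efficient therefore depends on the following question. If a network satisfies the min-cut condition, can linear relays serve all receivers with a moderate amount of power, say polynomial in the size of the network?

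Here, we show that they cannot, even if almost all of the rate is given up. Our networks have depth $2L$ and $L^{O(\log L)}$ identical links. At SNR $L^L$, their capacity is about $\frac12L\log L$ per source, and linear relays deliver at most $1/L$. No choice of source coding, channel coding or decoding at the terminals avoids this loss.

The cause is that some signals reach a link along a single path, while others reach it along a huge number of paths. To meet the power constraint, the relays must either attenuate everything or make the many paths cancel. Ruling out cancellation is the difficulty, because the coefficients are matrices of unbounded size, chosen with full knowledge of the network. Our main insight is that two halves of a network can be wired so that a power bound on the whole forces a power bound on each half, and also forces attenuation on the links between them. This can be repeated recursively. Each doubling of the depth multiplies the width by only a polynomial in $L$.

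The rest of the paper has four parts. Section \ref{sec:back} reviews prior results. Section \ref{sec:main} gives the construction and the theorems. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conc} concludes.

\section{Analog Network Coding Background}\label{sec:back}

For a fixed network, linear relaying does well at high SNR. It approaches the cut-set bound in layered networks \cite{maric,liucai}, and it attains the min-cut degrees of freedom \cite{sbk}. The numerical difficulties of real network codes were raised in \cite{real}. Goela and Gastpar \cite{gg} studied general matrix-valued relays on networks of noisy links, which is the relay model used here. They gave iterative designs and cut-set bounds.

Several losses are also known. On a line, amplify-and-forward accumulates noise in proportion to the length \cite{ajc}. Its gap to capacity is unbounded when the channel gains are very unequal \cite{adt}. In chains of fading multi-antenna hops with scalar relay gains, the eigenchannels separate exponentially with the depth \cite{scw}. In the last two examples, the channel itself supplies the imbalance. For identical links and optimized relays, we know of no earlier power loss that is more than polynomial in the size of the network.

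Our proofs borrow several ideas. Lemma \ref{lem:trim} is a robust form of the rank bound for design matrices \cite{bdwy,dgos}, and follows its method of scaling and then bounding a fourth moment. The normalization in Lemma \ref{lem:samp} is a variant of Forster's scaling \cite{forster}. We isolate paths by convexity, as in \cite{behrend,hesse}. Our recursions are inspired by the generator of \cite{inw} and by derandomized squaring \cite{rv}.

For a matrix $F$, let $\nu_\tau(F)$ be the number of its singular values that exceed $\tau$. This count is additive over the blocks of a block diagonal matrix. We use the standard inequalities
\begin{align}
\nu_{\sigma\tau}(FG)&\le \nu_\sigma(F)+\nu_\tau(G),\label{eq:prod}\\
\nu_\tau(F+G)&\le \nu_\tau(F)+\rank G,\label{eq:rank}\\
\nu_\tau(F)&\le \|F\|_F^2/\tau^2.\label{eq:markov}
\end{align}
Logarithms are natural, and $c$ denotes a positive absolute constant.

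\section{Main Results}\label{sec:main}

We begin with two lemmas on block matrices. We then describe the model, construct the network, and state the theorems.

\subsection{Background Results}

The first lemma applies to a sparse block matrix with few large singular values. It removes them by low-rank corrections that are attached to block rows and block columns, rather than to individual blocks.

\begin{lem}[Trimming Lemma]\label{lem:trim}
Let $T\in\mathbb{R}^{n\times n}$ be partitioned into square blocks of equal size. Suppose that any two block rows are both nonzero in at most one block column. For every $\gamma>0$, there are symmetric block diagonal matrices $U,V$ such that $\|UTV\|_F^2\le n/\gamma$ and
\[
\rank(I-U),\ \rank(I-V)\le 2\nu_1(T)+2\gamma n.
\]
\end{lem}

The second lemma rescales a covariance matrix so that it is mostly bounded above, while its small principal submatrices are mostly bounded below.

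\begin{lem}[Sampling Lemma]\label{lem:samp}
Let $\Sigma\in\mathbb{R}^{n\times n}$ be positive definite, with block rows and columns indexed by a set $\Omega$. Let $(S_s)$ be a family of subsets of $\Omega$ such that any two distinct elements lie together in at most $k$ of them. For every $\gamma\in(0,1)$, there is a positive definite block diagonal matrix $K$ such that $\tilde\Sigma=K\Sigma K$ has the following properties.

(a) At most $2\gamma n$ eigenvalues of $\tilde\Sigma$ exceed $1$.

(b) The principal submatrices $\tilde\Sigma[S_s]$ have, in total, at most $4kn/\gamma$ eigenvalues below $\gamma/2$.
\end{lem}

\subsection{The Problem Setup and Notations}

A network is a directed acyclic graph with $\ell$ links. It has $N$ sources, which have no incoming links, and some receivers, which have no outgoing links. The other nodes are relays. The \emph{depth} is the largest number of links on a path. Every receiver wants every source. The \emph{min-cut condition} holds if each receiver is reached by $N$ link-disjoint paths, one from each source.

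Each link $e$ is used $b$ times, with
\[
Y_e=X_e+Z_e,\qquad \E\|X_e\|^2\le bP,
\]
where the $Z_e\sim\mathcal{N}(0,I_b)$ are independent. Its capacity is $C=\frac12\log(1+P)$.

In a \emph{linear-relay code}, the sources observe independent data $M_v$ and transmit arbitrary functions of their data. On each outgoing link, a relay transmits a linear function of the blocks that it receives. The receivers are unrestricted. All maps may depend on a random variable $\theta$ that is known to all nodes and is independent of the data and the noise. This covers random network coding, time sharing, bursty transmission and filtering. A complex code is a real code of twice the length.

Let $Y_r$ be everything that receiver $r$ observes, and define
\[
R_v=\min_r\ \frac1b\, I\big(M_v;Y_r\,\big|\,(M_u)_{u\ne v},\theta\big).
\]
By Fano's inequality, a bound on $\sum_vR_v$ that holds for all codes and all $b$ is also a bound on the sum rate of reliable multicast.

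\subsection{Networks That Are Hard for Linear Relays}

\begin{cons}\label{cons}
Let $L=2^J$ with $J\ge2$. Put $\gamma=L^{-6}$, and choose a prime $q$ with $16\gamma^{-6}\le q\le32\gamma^{-6}$. The network $\mathcal{N}_L$ is built in the following four steps.
\end{cons}

{\bf Step 1 (Sampling Sets):} For $0\le j\le J$, let $\Omega_j=\F_q^{4j+1}$. We view its elements as polynomials of degree at most $4j$. Fix a bijection between $\F_q^2$ and $\F_{q^2}$. For $s=(h,a)\in\F_{q^2}$, define
\[
S_s=\{u\in\Omega_j:\ u(h)=a\}.
\]
Two distinct polynomials lie together in at most $4j$ of these sets.

{\bf Step 2 (Recursive Mixing):} We define a graph $\Gamma_j$ with $2^j$ layers, each a copy of $\Omega_j$. Its edges have colors in $\F_q$, and each color forms a perfect matching between any two consecutive layers. The graph $\Gamma_0$ is a single layer.

Let $\mathcal{I}=\F_{q^2}^2$, and identify $\Omega_{j+1}$ with $\Omega_j\times\mathcal{I}$. To form $\Gamma_{j+1}$, take a left copy and a right copy of $\Gamma_j$ for each $i\in\mathcal{I}$. For every $i$, every $s=(h,a)$ and every $u\in S_s$, add an edge of color $h$. It goes from vertex $u$ in the last layer of left copy $i$ to vertex $u$ in the first layer of right copy $i+(s,s^2)$. Given $u$ and $h$, there is exactly one such $s$, so each color is again a perfect matching.

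{\bf Step 3 (Isolating Paths):} Regard the colors as integers in $\{0,\dots,q-1\}$, and let $\mathcal{Z}=(\mathbb{Z}/Lq^2\mathbb{Z})^2$. The graph $\hat\Gamma$ has $L$ layers, each a copy of $\Omega_J\times\mathcal{Z}$. For each edge $x\to x'$ of color $h$ in $\Gamma_J$, and each $z\in\mathcal{Z}$, it has the edge
\[
(x,z)\to\big(x',\,z+(h,h^2)\big)
\]
of color $h$.

{\bf Step 4 (Links and Terminals):} Replace each vertex $v$ of $\hat\Gamma$ by a link $v^-\to v^+$, which we call link $v$. Replace each edge $v\to w$ by a link $v^+\to w^-$. The sources are the nodes $v^-$ of the first layer. For each such $v$ and each color $h$, let $w$ be the last-layer vertex reached from $v$ by following color $h$. Add a receiver $(v,h)$, with one link from $w^+$ and one link from every source other than $v^-$.

The next lemma is the core of the paper. Assign a $b\times b$ matrix to each edge of $\Gamma_j$. For a path $p$ from the first layer to the last, let $W_p$ be the product of the matrices along $p$. Let $W$ be the transfer matrix, whose $(x',x)$ block is the sum of $W_p$ over all paths from $x$ to $x'$. Let $\mathcal{P}_j$ be the family of $q|\Omega_j|$ single-color paths, indexed by starting vertex and color. For $j=0$, both $W$ and $W_p$ are identity matrices.

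\begin{lem}[No-Cancellation Lemma]\label{lem:main}
Let $0\le j\le J$, $\tau_j=\gamma^{2^j-1}$ and $n=|\Omega_j|b$. For all edge matrices and all block diagonal matrices $\Lambda,\Lambda'$ with $b\times b$ blocks,
\[
\frac1q\sum_{p\in\mathcal{P}_j}\nu_{\tau_j}(\Lambda'_pW_p\Lambda_p)\le 4^j\big(\nu_1(\Lambda'W\Lambda)+5\gamma n\big).
\]
Here $\Lambda_p$ and $\Lambda'_p$ are the blocks at the start and at the end of $p$.
\end{lem}

In words, if the whole transfer matrix is bounded, then a typical single-color path is attenuated exponentially in its length, outside a small fraction of the dimensions. This gives our main result.

\begin{thm}\label{thm:main}
The network $\mathcal{N}_L$ satisfies the min-cut condition. It has depth $2L$, relay in-degree $L^{O(1)}$, and $\ell=L^{O(\log L)}$ links.

(a) For every $P$, its multicast capacity is $C$ per source.

(b) For every $P\le L^L$, every block length $b$ and every linear-relay code,
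\[
\frac1N\sum_vR_v\le\frac1L.
\]
In particular, linear relays deliver a vanishing average rate at every SNR up to $\exp(\exp(c\sqrt{\log\ell}))$.
\end{thm}

A quantitative form of the usual random coding argument \cite{ho,sbk} shows that the exponent $L\log L$ has the right order.

\begin{thm}\label{thm:upper}
Suppose that a network of depth $d$ and relay in-degree at most $\Delta$ satisfies the min-cut condition, and that $P\ge1$. Then linear-relay codes achieve every rate below $\frac12\log P-\frac d2\log(2\Delta)$ per source.
\end{thm}

By Theorem \ref{thm:upper}, digital coding at the sources limits the loss when the depth and the in-degree are bounded. In \cite{fm}, however, the sources are linear too. At the min-cut rate, such codes can be unstable after only three hops.

\begin{thm}\label{thm:three}
For infinitely many $N$, there is a network with $N$ sources, depth three, relay in-degree at most four and $N^{O(1)}$ links that satisfies the min-cut condition and has the following property. Suppose that each source has $b$ real samples, each link is used $b$ times, and all sources and relays are linear. Then, for every $b$, the $Nb\times Nb$ transfer matrix of some receiver has condition number at least $\exp(cN^{1/4})$.
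\end{thm}

\textit{Remarks:}
\begin{itemize}
\item Temporal sparsity does not help. Let each source be $\Phi\eta$, where $\Phi$ is orthogonal and $\eta$ has $k$ independent $\mathcal{N}(0,1)$ entries on a random support. Reveal the supports to the receivers. For $P\le L^L$, Theorem \ref{thm:main} and the Gaussian distortion-rate function give some source a squared error of at least $k\exp(-2b/(kL))$ at some receiver. If $b\le kL/3$, this is more than half of its energy.

\item Large relay in-degree is not essential. The links entering each node $v^-$ can be merged by a binary tree, and the proof of Theorem \ref{thm:main} is unchanged. The depth becomes $d=\Theta(L\log L)$, and $\Delta=2$. By Theorems \ref{thm:main} and \ref{thm:upper}, the SNR that linear relays need for rate one is then $e^{\Theta(d)}$, although the network has only $d^{O(\log d)}$ links.

\item Our results are consistent with the bound of \cite{fm}, which is conditional on the eigenvalue and noise parameters. They show that full rank gives no polynomial control of such parameters, for any choice of coefficients.

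\item We do not determine the worst case in terms of $\ell$ alone. The SNR needed for rate one lies between $\exp(\exp(c\sqrt{\log\ell}))$ and $\exp(O(\ell\log\ell))$.
\end{itemize}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:trim}}

Put $\mu=1/\gamma$ and $r=\nu_1(T)$. Minimize
\[
\tr(ATBT^T)-\mu\log\det A-\mu\log\det B
\]
over block diagonal matrices $0\prec A,B\preceq I$. All three terms are nonnegative, and the function tends to infinity as either determinant tends to zero. Hence the minimum is attained.

Let $H_a$ be the $a$-th diagonal block of $TBT^T$. For fixed $B$, the function is strictly convex in the block $A_a$. Its minimizer is $A_a=g(H_a)$, where $g(x)=\min(1,\mu/x)$ and $g(0)=1$. Indeed, the gradient there is $-(\mu I-H_a)_+$. The derivative toward any feasible $A'$ is therefore $\tr\big((\mu I-H_a)_+(I-A')\big)\ge0$.

Set $U=A^{1/2}$, $V=B^{1/2}$, $G=UTV$ and $f=\|G\|_F^2$. The $a$-th diagonal block of $GG^T$ is $H_ag(H_a)$. Its eigenvalues are at most $\mu$, and at least $\rank(I-U_a)$ of them equal $\mu$. The same holds for $G^TG$ and $V$. Hence $f\le\mu n$, and
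\begin{equation}\label{eq:ranks}
\rank(I-U),\ \rank(I-V)\le f/\mu.
\end{equation}

The diagonal blocks of $GG^T$ contribute at most $\mu f$ to $\|GG^T\|_F^2$. By the hypothesis on $T$, each off-diagonal block $\sum_iG_{ai}G_{a'i}^T$ has at most one nonzero term. These blocks therefore contribute at most
\[
\sum_i\sum_{a,a'}\|G_{ai}G_{a'i}^T\|_F^2=\sum_i\|(G^TG)_{ii}\|_F^2\le\mu f.
\]
So the fourth powers of the singular values of $G$ sum to at most $2\mu f$. Since $U$ and $V$ are contractions, at most $r$ of these singular values exceed $1$. By the Cauchy--Schwarz inequality,
\[
f\le n+\sqrt{2r\mu f}\le n+r\mu+f/2.
\]
Thus $f\le2n+2r\mu$, and (\ref{eq:ranks}) completes the proof.

\subsection{Proof of Lemma \ref{lem:samp}}

Minimize $\log\det(\Sigma+Q)-(1-\gamma)\log\det Q$ over positive definite block diagonal $Q$. Choose $\epsilon>0$ with $\Sigma\succeq\epsilon I$. The function is at least the sum of $\log(\epsilon+\lambda)-(1-\gamma)\log\lambda$ over the eigenvalues $\lambda$ of $Q$. Each term is bounded below, and tends to infinity as $\lambda\to0$ or $\lambda\to\infty$. Hence the minimum is attained. At the minimum,
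\[
\big((\Sigma+Q)^{-1}\big)_{uu}=(1-\gamma)Q_u^{-1}\qquad(u\in\Omega).
\]

Take $K=Q^{-1/2}$ and $\Pi=I-(I+\tilde\Sigma)^{-1}$. Then every diagonal block of $\Pi$ equals $\gamma I$. Also, $0\preceq\Pi\preceq I$ and $\Pi\preceq\tilde\Sigma$. An eigenvalue of $\tilde\Sigma$ above $1$ gives an eigenvalue of $\Pi$ above $1/2$. Since $\tr\Pi=\gamma n$, part (a) follows.

The matrix $\Pi[S_s]-\gamma I$ contains only off-diagonal blocks of $\Pi$, and each such block occurs for at most $k$ values of $s$. Therefore,
\[
\sum_s\|\Pi[S_s]-\gamma I\|_F^2\le k\tr\Pi^2\le k\gamma n.
\]
Each eigenvalue of $\Pi[S_s]$ below $\gamma/2$ contributes at least $\gamma^2/4$ to this sum. Since $\tilde\Sigma[S_s]\succeq\Pi[S_s]$, part (b) follows.

\subsection{Proof of Lemma \ref{lem:main}}

We use induction on $j$. For $j=0$, the left side equals $\nu_1(\Lambda'\Lambda)$. Assume the lemma for some $j<J$, and consider $\Gamma_{j+1}$. Put
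\[
n=|\Omega_{j+1}|b,\qquad T=\Lambda'W\Lambda,\qquad r=\nu_1(T).
\]

\emph{Trimming.} Partition $T$ into large blocks, indexed by pairs of copies. Then
\[
T_{i'i}=B_{i'}D_{i'i}A_i.
\]
Here $A_i$ is the transfer matrix of left copy $i$, multiplied on the right by its part of $\Lambda$. Similarly, $B_{i'}$ is the transfer matrix of right copy $i'$, multiplied on the left by its part of $\Lambda'$. The matrix $D_{i'i}$ is zero unless $i'=i+(s,s^2)$ for some $s$. In that case, it is block diagonal over $\Omega_j$. Its blocks at $u\in S_s$ are the matrices of the middle edges, and its other blocks are zero.

Since $q$ is odd, a nonzero difference $(s,s^2)-(t,t^2)$ determines $s$ and $t$. Hence two right copies have at most one common neighbor among the left copies. Lemma \ref{lem:trim} applies to the large blocks, and gives $U=\bigoplus U_{i'}$ and $V=\bigoplus V_i$. Define
\[
\Sigma_i=A_iV_i^2A_i^T+\epsilon I,\qquad \Sigma'_{i'}=B_{i'}^TU_{i'}^2B_{i'}+\epsilon I.
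\]
We choose $\epsilon>0$ so small that
\begin{equation}\label{eq:energy}
\sum_{i,i'}\tr\big(\Sigma'_{i'}D_{i'i}\Sigma_iD_{i'i}^T\big)\le2n/\gamma.
\end{equation}
This is possible because the sum equals $\|UTV\|_F^2$ at $\epsilon=0$.

Apply Lemma \ref{lem:samp} to each $\Sigma_i$ and each $\Sigma'_{i'}$, with the sets of Step 1 and $k=4j\le\gamma^{-4}$. We obtain matrices $K_i,K'_{i'}$ that are block diagonal over $\Omega_j$, and scaled matrices $\tilde\Sigma_i,\tilde\Sigma'_{i'}$.

\emph{The two halves.} We have $(K_iA_iV_i)(K_iA_iV_i)^T\preceq\tilde\Sigma_i$. By (\ref{eq:rank}) and Lemma \ref{lem:samp}(a),
\begin{equation}\label{eq:left}
\sum_i\nu_1(K_iA_i)\le2\gamma n+\rank(I-V)\le2r+4\gamma n.
\end{equation}
In the same way,
\begin{equation}\label{eq:right}
\sum_{i'}\nu_1(B_{i'}K'_{i'})\le2r+4\gamma n.
\end{equation}

\emph{The middle edges.} For $i'=i+(s,s^2)$, define
\begin{align*}
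\tilde D_{i'i}&=\big((K'_{i'})^{-1}D_{i'i}K_i^{-1}\big)[S_s],\\
G_{i'i}&=\tilde\Sigma'_{i'}[S_s]^{1/2}\,\tilde D_{i'i}\,\tilde\Sigma_i[S_s]^{1/2}.
\end{align*}
The matrix $(K'_{i'})^{-1}D_{i'i}K_i^{-1}$ vanishes outside $S_s\times S_s$. Hence $\|G_{i'i}\|_F^2$ is exactly the $(i',i)$ term of (\ref{eq:energy}).

Let $e_{i,s}$ and $e'_{i',s}$ count the eigenvalues below $\gamma/2$ of $\tilde\Sigma_i[S_s]$ and $\tilde\Sigma'_{i'}[S_s]$. Solve for $\tilde D_{i'i}$, and apply (\ref{eq:prod}) to the three factors with thresholds $\sqrt{2/\gamma}$, $\gamma^2/2$ and $\sqrt{2/\gamma}$. With (\ref{eq:markov}), this gives
\[
\nu_\gamma(\tilde D_{i'i})\le e_{i,s}+e'_{i',s}+4\gamma^{-4}\|G_{i'i}\|_F^2.
\]
Each copy, left or right, uses each $s$ exactly once. Summing over adjacent pairs, and using Lemma \ref{lem:samp}(b) and (\ref{eq:energy}), we get
\begin{equation}\label{eq:mid}
\frac1q\sum_{i,i'}\nu_\gamma(\tilde D_{i'i})\le\frac1q\Big(\frac{8kn}{\gamma}+\frac{8n}{\gamma^5}\Big)\le\gamma n.
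\end{equation}
Each $\tilde D_{i'i}$ is block diagonal. So this sum is also the sum of $\nu_\gamma$ over the scaled matrices of the individual middle edges.

\emph{Combining the parts.} A path $p\in\mathcal{P}_{j+1}$ consists of a path $p_1$ in a left copy $i$, a middle edge at some $u$, and a path $p_2$ in a right copy $i'$. The matrix $\Lambda'_pW_p\Lambda_p$ factors as
\[
\big(\Lambda'_pW_{p_2}K'_{i',u}\big)\,\big(\tilde D_{i'i}\big)_u\,\big(K_{i,u}W_{p_1}\Lambda_p\big).
\]
Apply (\ref{eq:prod}) with $\tau_{j+1}=\tau_j\cdot\gamma\cdot\tau_j$. As $p$ ranges over $\mathcal{P}_{j+1}$, each middle edge and each single-color path of each copy occurs once. We apply the induction hypothesis to every copy, and then use (\ref{eq:left}), (\ref{eq:right}) and (\ref{eq:mid}). The left side of the lemma for $j+1$ is at most
\[
2\cdot4^j(2r+4\gamma n+5\gamma n)+\gamma n\le4^{j+1}(r+5\gamma n).
\]
This completes the induction.

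\subsection{Proof of Theorem \ref{thm:main}}

There are $N=q^{4J+1}(Lq^2)^2$ sources and $qN$ receivers. Since $q=L^{O(1)}$, the claims on size, depth and degree follow from the construction.

\emph{Unique paths.} Consider a receiver $(v,h)$, attached to the last-layer vertex $w$. The colors $h_1,\dots,h_{L-1}$ of any path from $v$ to $w$ satisfy
\[
\sum_th_t\equiv(L-1)h,\qquad\sum_th_t^2\equiv(L-1)h^2
\]
modulo $Lq^2$. All four quantities lie in $[0,Lq^2)$, so both congruences are equalities. Hence $\sum_t(h_t-h)^2=0$, and the path of color $h$ is the only path from $v$ to $w$. Together with the direct links, it verifies the min-cut condition.

\emph{Part (a).} Use a channel code of rate below $C$ on each link. Each source sends its message on all of its links. Each relay decodes its inputs and sends their bitwise parity. Receiver $(v,h)$ learns all messages except $M_v$ directly. It also learns a parity in which $M_v$ occurs exactly once, so it recovers $M_v$. Conversely, a receiver has $N$ incoming links, so the sum rate is at most $NC$.

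\emph{Part (b).} Fix $\theta$. To each edge $v\to w$ of $\hat\Gamma$, assign the product of the matrices that $v^+$ and $w^-$ apply along it. Let $W$ be the resulting transfer matrix. The input of a last-layer link $w$ is
\[
X_w=\sum_vW_{wv}X_v+\text{(a linear function of the noises)},
\]
where $v$ ranges over the first-layer links. Let $\Lambda_v$ be the square root of the covariance of $X_v$ given $\theta$. Given $\theta$, the $X_v$ and the noises are independent. The power constraint therefore gives
\begin{equation}\label{eq:power}
\E_\theta\sum_v\|W_{wv}\Lambda_v\|_F^2\le bP\qquad\text{for every }w.
\end{equation}
Take $\Lambda=\bigoplus_v\Lambda_v$ and $\Lambda'=\sqrt{\gamma/P}\,I$. By (\ref{eq:markov}) and (\ref{eq:power}), $\E_\theta\,\nu_1(\Lambda'W\Lambda)\le\gamma Nb$.

We now regard the matrices on $\hat\Gamma$ as an assignment on $\Gamma_J$ with block size $|\mathcal{Z}|b$. An edge of color $h$ receives the matrix whose $(z+(h,h^2),z)$ block belongs to the corresponding edge of $\hat\Gamma$, and whose other blocks are zero. The transfer matrix is still $W$. Up to a permutation of block rows, the matrix of a path in $\Gamma_J$ is the direct sum of the matrices of its $|\mathcal{Z}|$ lifts to $\hat\Gamma$. By uniqueness, the matrix of a single-color path from $v$ to $w$ in $\hat\Gamma$ is $W_{wv}$.

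Choose $\theta$ from its distribution and a receiver $(v,h)$ uniformly. Let $\sigma$ be a uniformly chosen one of the $b$ singular values of $W_{wv}\Lambda_v$. Lemma \ref{lem:main} with $j=J$ gives
\[
\alpha:=\Pr(\sigma>\tau)\le6\cdot4^J\gamma=6L^{-4},
\]
where
\[
\tau^2=P\gamma^{2L-3}\le L^{18-11L}\le L^{-4}.
\]
Also, $\E\sigma^2\le P$ by (\ref{eq:power}).

Give receiver $(v,h)$ the other sources' data, the output $Y_w$, and every noise except $Z_w$. From these it can reproduce its own observations. Its information about $M_v$ is then that carried by $W_{wv}X_v+Z_w$. Since the Gaussian law maximizes entropy for a given covariance,
\[
bR_v\le\tfrac12\E_\theta\log\det\big(I+W_{wv}\Lambda_v^2W_{wv}^T\big).
\]
We average over $(v,h)$, and apply Jensen's inequality on the event $\sigma>\tau$:
\begin{align*}
\frac1N\sum_vR_v&\le\tfrac12\E\log(1+\sigma^2)\\
&\le\tfrac12\big(\tau^2+\alpha\log(1+P/\alpha)\big)\\
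&\le\frac{1+6(L+4)\log L}{2L^4}\le\frac1L.
\end{align*}
The third inequality holds because $\alpha\log(1+P/\alpha)$ increases with $\alpha$ and $P$. The last holds because $L\ge4$. Finally, $\log\ell=O(\log^2L)$ gives $L\ge\exp(c\sqrt{\log\ell})$.

\subsection{Proof of Theorem \ref{thm:upper}}

Pair the channel uses into complex symbols, normalized to power $P$ and noise variance $1$. All phases below are independent, uniform, and drawn afresh for each symbol. Each source sends one complex Gaussian symbol of power $P$ on all of its links, with a separate phase on each link. On link $e$, a relay sends
\[
(2\Delta)^{-1/2}\sum_{e'}\exp(\mathrm{i}\theta_{ee'})\,Y_{e'},
\]
where $e'$ ranges over its incoming links. By induction, every link input has average power at most $P$. Similarly, the accumulated noise at every link output has average variance at most $2$.

Fix a receiver and a set $S$ of sources. Take link-disjoint paths from $S$ to the receiver. Let $G$ be the square transfer matrix from $S$ to the last links of these paths. By Lindstr\"om's lemma \cite{lind}, $\det G$ is the signed sum of the weights of all link-disjoint path systems between these ends. It has degree at most one in each phase factor, and distinct systems give distinct monomials. So one coefficient has modulus at least $(2\Delta)^{-(d-1)|S|/2}$. Apply Jensen's formula,
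\[
\E\log|x+y\exp(\mathrm{i}\theta)|=\log\max(|x|,|y|),
\]
to one phase at a time. This gives $\E\log|\det G|^2\ge-(d-1)|S|\log(2\Delta)$.

By the inequalities of Hadamard and Jensen, the expected log-determinant of the noise covariance on these links is at most $|S|\log2$. Hence
\[
I(X_S;Y_r\mid X_{S^c},\theta)\ge|S|\big(\log P-d\log(2\Delta)\big)
\]
per complex symbol, for every $S$ and every receiver. With independent random codebooks, these inequalities suffice for each receiver to decode all sources at the stated rate, by the multiple access coding theorem \cite{egk}.

\subsection{Proof of Theorem \ref{thm:three}}

For positive definite $b\times b$ matrices, let
\[
\dist(X,Y)=b^{-1/2}\|\log(X^{-1/2}YX^{-1/2})\|_F.
\]
We use three facts from \cite[Ch.~6]{bhatia}. This metric is invariant under $X\mapsto GXG^T$ for invertible $G$. It satisfies $\dist(X,Y)\ge b^{-1/2}\|\log X-\log Y\|_F$. Every finite family $(X_s)$ has a mean $\bar X$ with $\sum_s\log(\bar X^{-1/2}X_s\bar X^{-1/2})=0$.

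We also use expanders. There is a constant $D$ such that every finite set carries a regular multigraph of degree at most $D$ whose nontrivial normalized eigenvalues have modulus at most $1/4$ \cite{hlw}.

\emph{The network.} Let $\mathcal{W}_0$ consist of the seven nonempty subsets of $\{1,2,3\}$, viewed as words of length one. As in \cite{inw}, let $\mathcal{W}_{j+1}$ be the multiset of concatenations $\omega\omega'$, over the directed edges $(\omega,\omega')$ of an expander on $\mathcal{W}_j$. Put $L=2^J$. Then $|\mathcal{W}_J|\le7D^J=L^{O(1)}$, and every letter occurs in every position of some word.

The sources are $x_0,\dots,x_L$ and $z_{t,a}$, for $1\le t\le L$ and $1\le a\le3$. Thus $N=4L+1$. Relay $y_{t,a}$ hears $x_{t-1}$ and $z_{t,a}$. Relay $y_{t,0}$ hears $z_{t,1},z_{t,2},z_{t,3}$ and $x_t$. Each of these relays has a single outgoing link, to a node that forwards to the receivers.

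For each $\omega\in\mathcal{W}_J$ and $e\in\{0,L\}$, there is a receiver $(\omega,e)$, which hears $x_e$. For every $t$, it also hears $y_{t,0}$, the $y_{t,a}$ with $a\in\omega_t$, and the $z_{t,a}$ with $a\notin\omega_t$.

For $e=0$, route $x_t$ through $y_{t,0}$, and route $z_{t,a}$ through $y_{t,a}$ for $a\in\omega_t$. For $e=L$, pick one $a\in\omega_t$ for each $t$. Route $x_{t-1}$ through $y_{t,a}$ and $z_{t,a}$ through $y_{t,0}$, and route the other $z$ sources as before. This verifies the min-cut condition.

\emph{Reduction to matrix products.} Suppose that all receivers have condition number at most $\kappa<\infty$. The transfer matrix of $(\omega,0)$ is block triangular. So the coefficients of $z_{t,a}$ in $y_{t,a}$ and of $x_t$ in $y_{t,0}$ are invertible. Given $\omega$ and any $x_0$, we can therefore choose the other sources so that
\[
y_{t,0}=0,\quad y_{t,a}=0\ (a\in\omega_t),\quad z_{t,a}=0\ (a\notin\omega_t).
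\]
Solving these equations gives $x_t=\sum_{a\in\omega_t}A_{t,a}x_{t-1}$, where the matrices $A_{t,a}$ do not depend on $\omega$. Write $x_L=W_\omega x_0$.

On this source vector, receiver $(\omega,e)$ sees only its direct link from $x_e$. The vector therefore has norm at most $\kappa\|x_e\|$, for both values of $e$. Hence all singular values of $W_\omega$ lie in $[1/\kappa,\kappa]$. In particular, all of its factors are invertible.

\emph{Growth.} Fix an interval of $2^j$ consecutive positions. For $\omega\in\mathcal{W}_j$, let $W_\omega$ be the corresponding product over this interval. We claim that, for all positive definite $Q,Q'$,
\begin{equation}\label{eq:grow}
\E_{\omega\in\mathcal{W}_j}\dist^2(W_\omega QW_\omega^T,Q')\ge(3/2)^j\delta,
\end{equation}
where $\delta=(\log1.1)^2/49$.

For $j=0$, put $G_\omega=Q'^{-1/2}W_\omega Q^{1/2}$. This matrix is additive in the set $\omega$. Hence, for every vector $x$,
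\[
\sum_{|\omega|=2}\|G_\omega x\|^2=\sum_{|\omega|\text{ odd}}\|G_\omega x\|^2.
\]
Suppose that each $G_\omega^TG_\omega$ had fewer than $b/7$ eigenvalues outside $[0.9,1.1]$. Then some unit vector $x$ would be orthogonal to all of the corresponding eigenvectors. The left side would be at most $3.3$ and the right side at least $3.6$, a contradiction. So one of the seven words has squared distance at least $(\log1.1)^2/7$, which proves the case $j=0$.

For the induction step, let $W_\omega$ and $W'_{\omega'}$ be the products over the two halves of the interval. Put
\[
X_\omega=W_\omega QW_\omega^T,\qquad Y_{\omega'}=(W'_{\omega'})^{-1}Q'(W'_{\omega'})^{-T}.
\]
By invariance, we must bound the average of $\dist^2(X_\omega,Y_{\omega'})$ over the expander edges. Let $\bar X$ be the mean of the $X_\omega$, and define
\begin{align*}
F_\omega&=b^{-1/2}\log(\bar X^{-1/2}X_\omega\bar X^{-1/2}),\\
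F'_{\omega'}&=b^{-1/2}\log(\bar X^{-1/2}Y_{\omega'}\bar X^{-1/2}).
\end{align*}
The induction hypothesis, applied with $(Q,\bar X)$ and with $(\bar X,Q')$, shows that $\E\|F_\omega\|_F^2$ and $\E\|F'_{\omega'}\|_F^2$ are both at least $(3/2)^j\delta$. Since $\E F_\omega=0$, the eigenvalue bound of the expander gives
\begin{align*}
\E\dist^2(X_\omega,Y_{\omega'})&\ge\E\|F_\omega-F'_{\omega'}\|_F^2\\
&\ge\tfrac34\big(\E\|F_\omega\|_F^2+\E\|F'_{\omega'}\|_F^2\big).
\end{align*}
This proves (\ref{eq:grow}).

Finally, take $j=J$ and $Q=Q'=I$. Then $(2\log\kappa)^2\ge(3/2)^J\delta\ge\delta\sqrt L$, so $\log\kappa\ge cN^{1/4}$.

\section{Conclusions}\label{sec:conc}

We asked whether the min-cut condition guarantees that analog network coding works with a moderate amount of power. For networks of identical AWGN links, we showed the following.
\begin{itemize}
\item Linear relays can need an SNR that is superpolynomial in the network size to deliver any constant rate, whatever the block length and the processing at the terminals.
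\item The exponent of this loss is, up to a constant factor, the worst possible for the depth and degree of our networks.
\item Fully linear codes at the min-cut rate can have condition number $\exp(cN^{1/4})$ on three-hop networks of polynomial size.
\end{itemize}
A joint source-channel-network code that is power efficient on all networks must therefore use nonlinear operations inside the network. It remains open whether the SNR threshold of Theorem \ref{thm:main} can be raised to $\exp(\ell^c)$.

\end{document}
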